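# Doubly Exponential Lower Bounds for Bisimulation-Based Concept Learning with Block Selectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bisimulation-based methods of concept learning in description logics divide the domain of an interpretation by selectors built from earlier blocks, and leave the choice of divisions to heuristics. We ask how well the best possible heuristics can do with the selectors of the BBCL2 method, nominals excluded. For the concept $\exists r_d.\cdots\exists r_1.A$ with $d$ different roles, in an interpretation whose objects are labeled trees drawn at random, the best accuracy of one granulation into $n$ blocks is $\frac12+\Theta(\frac{\log\log n}{d})$ for $4d^2\le n\le 2^{2^d}$. Without inverse roles, a learner that granulates its sample once therefore needs $2^{2^{\Omega(d)}}$ examples to beat guessing by a constant. A learner that returns a shortest consistent concept needs only $O(d\log d)$. BBCL2 can also combine blocks from many models. We show that it still needs $2^{2^{\Omega(d)}}$ negative examples to approximate, under a suitable distribution, an $\mathcal{ALC}$ concept of length $O(d)$ with a single role. This second result assumes no inverse roles and bounded number restrictions, and concerns the output before the optional final simplification. The lower bounds hold even for heuristics that know the target concept.

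## 1. Introduction

The task of concept learning in description logics (DLs) is to find a concept that covers given positive examples and avoids given negative ones. The bisimulation-based approach does this by *granulation*. It starts with the domain of an interpretation as a single block and repeatedly divides a block by a *selector*, such as a concept name or a concept $\exists r.M$, where $M$ describes an earlier block. The blocks are then used in one of two ways:

1. One interpretation is granulated, and a union of its blocks is returned.
2. Several models of a knowledge base are granulated, and blocks from different models are combined.

Nguyen and Szałas [10] introduced the first way. Ha et al. [8] developed the second, and Tran et al. [12] adapted it, under the name BBCL2, to the setting in which the learned concept is merely not entailed for the negative examples. Divroodi et al. [4] and Tran et al. [12] proved C-learnability for several DLs: if selectors of small modal depth are preferred, then every concept is learned exactly from some training data. These theorems use universal interpretations and leave aside how much data is necessary.

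Generalization has been studied for other classes of learners. Ten Cate et al. [2] and Funk et al. [5] showed that, in various DLs, algorithms that always return a most specific, a most general or a minimal-depth consistent concept are not sample-efficient. Their lower bounds are singly exponential. Funk et al. [6] observed that polynomial-time fitting algorithms based on bisimulation cannot be sample-efficient under standard complexity assumptions. Ten Cate and Koudijs [3] gave non-elementary lower bounds for a different task, that of characterizing a positive modal formula uniquely by examples. Groote et al. [7] bounded the time needed to compute bisimilarity by partition refinement, for every order of divisions.

The method of [12] does not prescribe which block is divided next, or by which selector. Its output need not be extremal in any of the above senses, and nothing limits the time spent on these choices. This raises the question: *how well can granulation generalize under the best possible heuristics?* A granulation is a decision tree, so the parity of concept names gives a singly exponential lower bound. We show that roles add a second exponential, already for a concept that is a single path. For selectors without nominals, our results are as follows.

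- For one granulation, we determine up to a constant factor the best advantage over guessing that $n$ blocks give for $\exists r_d.\cdots\exists r_1.A$ on random labeled trees. It is $\Theta(\log\log n/d)$ for $4d^2\le n\le 2^{2^d}$ (Theorem 3.1). Without inverse roles, this yields a doubly exponential lower bound on the sample size (Corollary 3.1).
- Combining several granulations can circumvent this example. Nevertheless, BBCL2 needs doubly exponentially many negative examples for another short concept, over a fixed signature, whatever knowledge base, models and heuristics it uses (Theorem 4.1). Here we exclude inverse roles, bound the numbers in number restrictions, and omit the optional final simplification.

To our knowledge, these are the first doubly exponential lower bounds for this family of methods that hold for all heuristics. They use no complexity assumptions.

Section 2 fixes the terminology. Sections 3 and 4 treat one and several granulations, respectively. Section 5 discusses the scope of the results.

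## 2. Preliminaries

### 2.1. Concepts and Accuracy

Concepts of $\mathcal{ALC}$ are built from $\top$, $\bot$ and concept names using $\neg$, $\sqcap$, $\sqcup$, $\exists r$ and $\forall r$, where $r$ is a role name. A set $\Phi\subseteq\{I,F,N,Q,\mathsf{Self}\}$ of *DL-features* adds, respectively, inverse roles, functionality ($\le 1\,r.\top$), unqualified number restrictions, qualified number restrictions, and the concepts $\exists r.\mathsf{Self}$. The features $N_k$ and $Q_k$ allow only numbers up to $k$. The semantics is standard, and $C^{\mathcal I}\subseteq\Delta^{\mathcal I}$ denotes the extension of $C$ in an interpretation $\mathcal I$.

The set $\Phi$ concerns only the learned concept; the knowledge base may use any language. We do not consider nominals or non-Boolean attributes in learned concepts. The universal role gives rise to no selectors in [12]. We write $\#X$ for the cardinality of $X$, and $\log$ for the binary logarithm.

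**Definition 2.1. (Accuracy)**
Let $\nu$ be a probability distribution on the domain of a finite interpretation $\mathcal I$. The *accuracy* of a concept $H$ for a concept $C$ is $\nu(\{x\mid x\in H^{\mathcal I}\Leftrightarrow x\in C^{\mathcal I}\})$. □

For comparison we use Occam's razor [1]. Let $\mathcal H$ be a finite set of concepts, and draw at least $(\ln\#\mathcal H+\ln(1/\delta))/\epsilon$ independent examples labeled by $C$. Then, with probability at least $1-\delta$, every member of $\mathcal H$ consistent with the examples has accuracy at least $1-\epsilon$.

### 2.2. Granulations

**Definition 2.2. (Selector)**
Let $\mathcal M$ be a set of concepts containing $\top$. A *selector over* $\mathcal M$ is a concept allowed by $\Phi$ that has one of the following forms:

- a concept name, or $\exists r.\mathsf{Self}$;
- $\exists R.M$, $\forall R.M$, $\ge l\,R.M$ with $l\ge1$, or $\le l\,R.M$ with $l\ge0$, where $M\in\mathcal M$ and $R$ is a role name or its inverse. □

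For our signatures, this covers all selectors of [12, Figure 3].

**Definition 2.3. (Granulation)**
A *granulation of size* $n$ is a sequence $\Pi_0,\dots,\Pi_{n-1}$ of sets of concepts with $\Pi_0=\{\top\}$. At *step* $t\ge1$, the set $\Pi_t$ is obtained from $\Pi_{t-1}$ by *dividing* one member $Y$ by a selector $D$ over $\Pi_0\cup\dots\cup\Pi_{t-1}$, that is, by replacing $Y$ with its *children* $Y\sqcap D$ and $Y\sqcap\neg D$.

The members of the sets $\Pi_t$ are called *blocks*, and the $n$ members of $\Pi_{n-1}$ are the *final* blocks. A *hypothesis* of the granulation is a Boolean combination of its blocks. □

The blocks form a binary tree. In every interpretation, each $\Pi_t$ defines a partition of the domain, possibly with empty parts, and each hypothesis defines a union of final blocks. When the interpretation is fixed, we apply set notation to concepts and mean their extensions.

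If two objects lie in different final blocks, their *fork* is the lowest block of the tree that contains both. The selector dividing the fork holds for exactly one of them.

A granulation is *proper* for $\mathcal I$ if none of its blocks is empty in $\mathcal I$. Its size is then at most $\#\Delta^{\mathcal I}$. The process of [12, Section 3.1] applied to $\mathcal I$ produces a proper granulation, whatever heuristics and stopping rule it uses.

### 2.3. The BBCL2 Method

Given a knowledge base $KB$ and sets $E^+$, $E^-$ of individuals, BBCL2 [12, Section 3.2] looks for a concept that $KB$ entails for all members of $E^+$ and for no member of $E^-$. It granulates one model of $KB$ after another, truncating infinite models, and collects a set $\mathbb C$ of concepts entailed for all positive examples.

Each member of $\mathbb C$ is a *clause*, by which we mean a concept $\neg Y_1\sqcup\dots\sqcup\neg Y_l$ where the $Y_i$ are blocks of possibly different granulations. Step 4 of the method adds clauses with $l=1$, and Step 7 adds longer ones. Once $KB\not\models(\bigsqcap\mathbb C)(a)$ for all $a\in E^-$, Step 8 examines the clauses in turn and deletes those not needed for this property.

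By the *result* of BBCL2 we mean $\bigsqcap\mathbb C$ after Step 8, or any equivalent concept. Step 9 also permits an unspecified simplification, which need not preserve equivalence and could return any solution at all. We omit it, as does the variant BBCL2-MiMoD for which C-learnability is proved in [12].

**Lemma 2.1.** The result of BBCL2 is equivalent to a conjunction of at most $\#E^-$ clauses.

**Proof:**
A conjunction is entailed for $a$ iff all its conjuncts are. If a clause $D$ survives Step 8, then at the time it was examined there was some $a\in E^-$ for which $D$ was the only non-entailed member of $\mathbb C$. Two surviving clauses cannot have the same such $a$. □

## 3. Learning from One Granulation

### 3.1. Path Concepts on Random Trees

Fix $d\ge2$, a concept name $A$ and role names $r_1,\dots,r_d$. Let
$$W_0=A,\qquad W_j=\exists r_j.W_{j-1}\quad(1\le j\le d).$$

Let $\Omega_0=\{0,1\}$ and $\Omega_h=\{0,1\}\times(\Omega_{h-1})^d$ for $h\ge1$. An element $x=(x_0,x_1,\dots,x_d)$ of $\Omega_h$ is a complete labeled tree of *height* $h$, with root label $x_0$ and subtrees $x_1,\dots,x_d$. An element of $\Omega_0$ has only the coordinate $x_0$. For any set $Y$, let $\mu_h(Y)=\#(Y\cap\Omega_h)/\#\Omega_h$. Under $\mu_h$, the coordinates are independent and uniformly distributed.

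The interpretation $\mathcal I_d$ has domain $\Omega_0\cup\dots\cup\Omega_{2d-1}$. An object $x$ belongs to $A$ iff $x_0=1$. Objects of height $0$ have no successors, and every other object $x$ has $x_i$ as its only $r_i$-successor. The distribution $\nu_d$ chooses $h$ uniformly from $\{d,\dots,2d-1\}$ and then chooses $x$ according to $\mu_h$. At each of these heights, $W_d$ holds for exactly half of the objects.

To *scan* a block $Y$ with a role $r$ and blocks $M_1,\dots,M_q$ means to divide $Y$ by $\exists r.M_1$, its negative child by $\exists r.M_2$, and so on. This replaces $Y$ with $q+1$ blocks. The last negative child, called the *remainder*, is equivalent to $Y\sqcap\neg\exists r.(M_1\sqcup\dots\sqcup M_q)$.

**Example 3.1.** Divide $\top$ by $A$, and both children by $\exists r_1.(\top\sqcap A)$. Now $W_1$ is the union of two of the four blocks. Scanning each block with $r_2$ and these two gives 12 blocks, of which 8 make up $W_2$. The next round gives 108 blocks, of which 96 make up $W_3$. The numbers grow because a positive answer to $\exists r.M$ records everything that $M$ says about the successor, whether it is relevant or not. □

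The following theorem shows that no order of divisions avoids doubly exponential growth, even if many errors are tolerated. Let $\mathrm{acc}_d(n)$ be the greatest accuracy for $W_d$, with respect to $\mathcal I_d$ and $\nu_d$, of a hypothesis of a granulation of size at most $n$.

**Theorem 3.1.** Let $d\ge2$ and $\Phi\subseteq\{I,F,N,Q,\mathsf{Self}\}$. Then
$$\mathrm{acc}_d(n)\le\frac12+\frac{5\log\log n+13}{2d}\qquad\text{for } n\ge2,\tag{1}$$
$$\mathrm{acc}_d(n)\ge\frac12+\frac{\min\{d,\lfloor\log\log n\rfloor-1\}}{2d}\qquad\text{for } n\ge4d^2.\tag{2}$$

### 3.2. Bounding the Accuracy

Fix a granulation of size at most $n$ and evaluate its blocks in $\mathcal I_d$. We borrow two standard ideas: the product structure of the sets arising in communication protocols [9], and the influence of a variable on a Boolean function [11]. The total influence of an ordinary decision tree with $n$ leaves is at most $\log n$. We show that, in a granulation, the labels read by $W_0,\dots,W_d$ have total influence only $O(\log\log n)$.

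**Lemma 3.1.** Suppose that $Y$ is divided by $D$ at step $t$, and let $0\le h<2d$. Then one of the following holds on $Y\cap\Omega_h$:

- $D$ is constant;
- $D$ coincides with $A$;
- $h\ge1$, and $D$ or $\neg D$ coincides with the condition $x_i\in M$, for some $1\le i\le d$ and some block $M$ created before step $t$.

**Proof:**
We use induction on $t$. The claim is trivial for $D=A$, and $\exists r_i.\mathsf{Self}$ is false everywhere. If $D$ is built from $r_i$ and $M$, then it is constant on $\Omega_0$, and for $h\ge1$ its value depends only on whether $x_i\in M$.

Let $D$ be built from $r_i^-$ and $M$. If $h=2d-1$, there are no predecessors and $D$ is constant. Otherwise, the induction hypothesis, applied to the divisions leading to $M$, gives
$$M\cap\Omega_{h+1}=Z_0\times Z_1\times\dots\times Z_d,$$
where $Z_0\subseteq\{0,1\}$ and each other $Z_j$ is the intersection of $\Omega_h$ with a Boolean combination of blocks created before step $t$. Since $Y\in\Pi_{t-1}$, the set $Y\cap\Omega_h$ is included in $Z_i$ or disjoint from it. All its members therefore have the same number of $r_i$-predecessors in $M$. They also have the same total number of $r_i$-predecessors, so $D$ is constant on them. □

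For each divided block $Y$ and each height $h$, fix one description of the selector as in Lemma 3.1.

For $0\le j\le\min\{h,d\}$, let $f_j:\Omega_h\to\Omega_h$ flip the label read by $W_j$. That is, $f_0$ flips $x_0$, and for $j\ge1$ the map $f_j$ replaces $x_j$ with $f_{j-1}(x_j)$. Each $f_j$ is an involution that changes only coordinate $j$ and reverses membership in $W_j$.

We say that $j$ is *detected* at $x$ if $x$ and $f_j(x)$ lie in different final blocks. In that case, $Y_j(x)$ denotes their fork.

**Lemma 3.2.** Fix $h$ and suppose that $j$ is detected at $x\in\Omega_h$.

1. The block $Y_j(x)$ determines $j$.
2. If $j\ge1$, then the objects $z\in Y_j(x)\cap\Omega_h$ are divided according to a condition $z_j\in M$, where the block $M$ is determined by $Y_j(x)$. Moreover, $j-1$ is detected at $x_j$, and $M\subseteq Y_{j-1}(x_j)$.

**Proof:**
The fixed description of the selector dividing $Y_j(x)$ involves at most one coordinate. It distinguishes $x$ from $f_j(x)$, so that coordinate is $j$. If $j\ge1$, the block $M$ in the description contains exactly one of $x_j$ and $f_{j-1}(x_j)$. These two objects thus lie in different final blocks, and $M$ is below their fork. □

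For $\varepsilon\ge0$, define
$$S_h(\varepsilon)=\sum_{j=0}^{\min\{h,d\}}\mu_h\big(\{x\in\Omega_h\mid j\text{ is detected at }x\text{ and }\mu_h(Y_j(x))>\varepsilon\}\big).$$
In particular, $S_h(0)$ is the expected number of detected indices. The key fact is that squaring the threshold adds only a constant.

**Lemma 3.3.** We have $S_h(1/2)\le2$ for all $h$, and $S_h(\varepsilon^2)\le S_{h-1}(\varepsilon)+5$ for $h\ge1$.

**Proof:**
The blocks $Y$ with $\mu_h(Y)>1/2$ form a path from the root of the tree. For each divided block $Y$ on this path, choose a child $Y'$ that is not on the path. The chosen children are pairwise disjoint. By Lemma 3.2, $Y$ is a fork for at most one index $j$. Every pair $\{x,f_j(x)\}$ with fork $Y$ has one member in $Y'$. Hence $Y$ contributes at most $2\mu_h(Y')$ to $S_h(1/2)$, which proves the first inequality.

For the second, let $1\le j\le\min\{h,d\}$. Let $L_j$ be the set of $x\in\Omega_h$ at which $j$ is detected and
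$$\mu_h(Y_j(x))>\varepsilon^2,\qquad \mu_{h-1}(Y_{j-1}(x_j))\le\varepsilon.$$
Consider an object $x\notin L_j$ counted in the $j$-th term of $S_h(\varepsilon^2)$. By Lemma 3.2, $x_j$ is counted in the $(j-1)$-th term of $S_{h-1}(\varepsilon)$. Since coordinate $j$ is uniformly distributed, and the term with index $0$ is at most $1$, we obtain
$$S_h(\varepsilon^2)\le1+S_{h-1}(\varepsilon)+\sum_{j\ge1}\mu_h(L_j).$$

The set $L_j$ is closed under $f_j$, because applying $f_j$ changes neither of the two forks. Let $L_j^+$ consist of those $x\in L_j$ for which $x_j$ belongs to the block $M$ of Lemma 3.2. It contains exactly one member of each pair $\{x,f_j(x)\}\subseteq L_j$. Thus $\mu_h(L_j)=2\mu_h(L_j^+)$.

We claim that no object belongs to three of the sets $L_j^+$. Suppose that $x\in L_a^+\cap L_b^+\cap L_c^+$ for distinct $a,b,c$. The forks $Y_a(x)$, $Y_b(x)$, $Y_c(x)$ are distinct and all contain $x$. We may assume that $Y_c(x)$ is the lowest of them. Then
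$$Y_c(x)\cap\Omega_h\subseteq\{z\in\Omega_h\mid z_a\in M_a\text{ and }z_b\in M_b\}$$
for blocks $M_a\subseteq Y_{a-1}(x_a)$ and $M_b\subseteq Y_{b-1}(x_b)$. Both have $\mu_{h-1}$-measure at most $\varepsilon$. By independence of the coordinates, $\mu_h(Y_c(x))\le\varepsilon^2$, contrary to $x\in L_c$.

It follows that $\sum_j\mu_h(L_j^+)\le2$, and hence $\sum_j\mu_h(L_j)\le4$. □

**Proof of Theorem 3.1, inequality (1).** Since $S_0(\varepsilon)\le1$, Lemma 3.3 and induction on $k$ give
$$S_h(2^{-2^k})\le5k+2\qquad\text{for all }h\text{ and all }k\ge0.$$
Take $k=\lceil\log\log n\rceil+1$ and $\varepsilon=2^{-2^k}\le n^{-2}$.

If a fork containing $x$ has measure at most $\varepsilon$, then so has the final block of $x$. Such objects have total measure at most $n\varepsilon$. Fewer than $n$ indices are detected at any object, since they have distinct forks. Therefore
$$S_h(0)\le S_h(\varepsilon)+n^2\varepsilon\le5k+3\le5\log\log n+13.$$

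Let $q_{h,j}$ be the $\mu_h$-probability that $j$ is detected. By Lemma 3.2, $q_{h,j}\le q_{h-1,j-1}$ for $j\ge1$. Hence
$$\sum_{h=d}^{2d-1}q_{h,d}\le\sum_{h=d}^{2d-1}q_{d,2d-h}\le S_d(0).$$
If $d$ is not detected at $x$, then every hypothesis errs on exactly one of $x$ and $f_d(x)$. Its accuracy at height $h$ is thus at most $(1+q_{h,d})/2$. Averaging over the $d$ heights gives (1). □

### 3.3. Attaining the Bound

**Proof of Theorem 3.1, inequality (2).** We first separate the heights. Dividing $\top$ by $\exists r_1.\top$ splits off $\Omega_0$. Once $\Omega_{h-1}$ is a block $M$, dividing the remaining block by $\exists r_1.M$ splits off $\Omega_h$. This yields $2d$ blocks, one for each height.

For $0\le g<d$, *pass* $g$ consists of the following operations.

- Divide every current block of height $g$ by $A$, and let $\mathcal M_0$ be the set of negative children.
- For $j=1,\dots,d$, scan every current block of height $g+j$ with $r_j$ and the members of $\mathcal M_{j-1}$. Let $\mathcal M_j$ be the set of remainders.

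By induction on $j$, the union of $\mathcal M_j$ is either $\Omega_{g+j}\cap W_j$ or $\Omega_{g+j}\setminus W_j$. After the pass, $\Omega_{g+d}\cap W_d$ is therefore a union of blocks.

Suppose that each height has at most $b$ current blocks before the pass. Then $\#\mathcal M_j\le b$ for all $j$, and each height has at most $b(b+1)$ current blocks afterwards. Initially $b=1$, and $b(b+1)+1\le(b+1)^2$. After passes $0,\dots,k-1$, the size is thus less than $2d\cdot2^{2^k}$.

Consider the hypothesis that agrees with $W_d$ at heights $d,\dots,d+k-1$ and is false elsewhere. Its accuracy is $\frac12+\frac{k}{2d}$. For $k=\min\{d,\lfloor\log\log n\rfloor-1\}$, both $2d$ and $2^{2^k}$ are at most $\sqrt n$, so the size is at most $n$. □

This construction uses only $\mathcal{ALC}$ selectors. It becomes proper for $\mathcal I_d$ if divisions with an empty child are skipped. The same counting shows that, for $\mathcal{ALC}$, the number of blocks never has to be more than doubly exponential.

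**Proposition 3.1.** Every $\mathcal{ALC}$ concept with $s$ distinct subconcepts is equivalent to a hypothesis of a granulation of size less than $2^{2^s}$.

**Proof:**
Process the subconcepts bottom-up, keeping each processed one equivalent to a union of current blocks. Boolean constructors require no division. For a concept name, divide every current block by it. For $\exists r.D$ (resp. $\forall r.D$), list the current blocks that make up $D$ (resp. $\neg D$), and scan every current block with $r$ and this list. Each subconcept increases the size from $b$ to at most $b(b+1)$. □

### 3.4. The Number of Examples

Every object $x$ of $\mathcal I_d$ unfolds into a tree-shaped interpretation with fewer than $d^{2d}$ objects. Its root satisfies the same concepts without inverse roles as $x$. We may thus regard $\nu_d$ as a distribution on finite examples in the sense of [5].

**Corollary 3.1.** Suppose $I\notin\Phi$. Consider a learner that receives $m$ such trees, with their roots classified by $W_d$, and returns a hypothesis of a granulation proper for their disjoint union. If the hypothesis has accuracy at least $\frac12+\gamma$, then
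$$m\ \ge\ d^{-2d}\cdot2^{2^{(2\gamma d-13)/5}}.$$

**Proof:**
The granulation has size at most $md^{2d}$. Apply (1). □

For fixed $\gamma>0$, this bound is $2^{2^{\Omega(d)}}$. It exceeds every polynomial in $d$ and the size of the examples, and it holds even if a teacher chooses the sample. In contrast, only $2^{O(d\log d)}$ concepts of $\mathcal{ALC}$ over this signature are at most as long as $W_d$. By Occam's razor, a shortest consistent concept has accuracy at least $0.99$, with probability at least $0.99$, after $O(d\log d)$ random examples.

**Remark 3.1. (Application to BBCL2)**
Describe the sample by an ABox with the role assertions of the trees, $A(a)$ or $\neg A(a)$ for each node, $(\le1\,r_i.\top)(a)$ for inner nodes, and $(\forall r_i.\bot)(a)$ for leaves. Each individual then satisfies the same concepts without inverse roles in all models.

Suppose that BBCL2 starts with the union of the trees, as BBCL2-MiMoD does, and granulates until no block contains both a positive and a negative example. The negation of each final block containing a negative example is entailed for all positive examples. The method therefore stops after this one granulation, and Corollary 3.1 applies. □

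## 4. On Combining Several Granulations

Blocks from different granulations can be much more economical than blocks from one. For each $0\le g<d$, separate the heights and perform only pass $g$ of Section 3.3. This gives a granulation of size at most $4d$ in which $\Omega_{g+d}\setminus W_d$ is a block. The conjunction of the negations of these $d$ blocks has accuracy $1$, and it has the form of a result of BBCL2.

We show that this saving is not available for all concepts. Let $A$, $B$ be concept names and $r$ a role name, and define
$$X_0=(A\sqcap B)\sqcup(\neg A\sqcap\neg B),\qquad X_{j+1}=\exists r.\neg X_j.$$
Let $\mathrm{Fib}$ denote the Fibonacci sequence, with $\mathrm{Fib}(1)=\mathrm{Fib}(2)=1$.

**Theorem 4.1.** Let $d,k\ge1$ and $p=2^{\mathrm{Fib}(\lceil d/2\rceil)}$. Consider selectors over the signature $\{A,B,r\}$ with $\Phi\subseteq\{F,N_k,Q_k,\mathsf{Self}\}$. There are a finite interpretation and a distribution on its domain such that every conjunction of $m$ clauses has accuracy at most $\frac12+\frac{m}{2p}$ for $\neg X_d$.

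Consequently, for every knowledge base, all sets $E^+$ and $E^-$, and all choices of models, divisions and clauses, the result of BBCL2 has accuracy at most $\frac12+\frac{\#E^-}{2p}$ for $\neg X_d$.

The concept $\neg X_d$ has length $O(d)$ over a fixed signature. By Occam's razor, $O(d)$ random examples suffice, for fixed error and confidence, for a learner that returns a shortest concept consistent with them in this interpretation.

We first treat $\Phi=\emptyset$. The interpretation will force every granulation to finish with one level of the concept before it makes progress on the next.

For $0\le j<d$, let
$$V_j=\{i\mid i\text{ is even and }2\le i\le j-2\},\qquad p_j=2\prod_{i\in V_j}p_{i-1}.$$
Then $\log p_j=g_{\lfloor j/2\rfloor}$, where $g_a=1+\sum_{0\le b\le a-2}g_b$. This recurrence gives $g_a=\mathrm{Fib}(a+1)$, so $p_{d-1}=p$.

The objects of the interpretation $\mathcal J_d$ are all tuples $x=(x_0,\dots,x_d)$ with $x_0\in\{0,1\}^2$ and $x_j\in\{0,\dots,p_{j-1}\}$ for $j\ge1$. The two bits of $x_0$ are the truth values of $A$ and $B$. We say that $x$ has a *gap at* $0$ if these bits differ, and a *gap at* $j\ge1$ if $x_j=0$. We use the following sets:

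- $\Gamma$ is the set of objects without gaps.
- For $0\le j<d$, $P_j$ is the set of objects whose only gap is at $j$ and which satisfy $x_i=1$ for all $i\in\{1,\dots,d\}\setminus(V_j\cup\{j\})$.
- $P=P_0\cup\dots\cup P_{d-1}$.

The set $P_j$ has $p_j$ elements, which we enumerate as $v_{j,1},\dots,v_{j,p_j}$. An object $x$ *points to* $v_{j-1,x_j}$ for every $j\ge1$ with $x_j\ne0$. The $r$-successors of $x$ are all members of $\Gamma$ and all objects to which $x$ points.

For $j<d$, an object has a successor with a gap at $j$ iff it has no gap at $j+1$. By induction, for all $j\le d$, the concept $\neg X_j$ holds exactly for the objects with a gap at $j$.

Fix a granulation $\Pi_0,\dots,\Pi_{n-1}$ with $\mathcal{ALC}$ selectors and evaluate it in $\mathcal J_d$. Call a block *clean* if it is disjoint from $\Gamma$.

**Lemma 4.1.**

1. On every block other than the whole domain, $A$ or $B$ is constant.
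2. Suppose that $x_0=y_0$ and that a selector used in the granulation holds for $x$ but not for $y$. Then it has the form $\exists r.M$, where $M$ is clean and contains an object to which $x$ points and $y$ does not.

**Proof:**
Every object has a successor. As long as each block is empty or the whole domain, all selectors except $A$ and $B$ are therefore constant. So the first division with two non-empty children is by $A$ or $B$, and all later blocks are included in one of these children. This proves the first assertion.

Neither $A$ nor $B$ is constant on $\Gamma$, so only the whole domain can be a block including $\Gamma$. Every object has all of $\Gamma$ among its successors. Hence each selector $\forall r.M$ is constant, and so is each $\exists r.M$ with $M$ not clean. The second assertion follows. □

For $v\in P$, let $\rho(v)$ be the least $t$ such that the member of $\Pi_t$ containing $v$ is clean, or $\infty$ if there is no such $t$. The selectors of steps $1,\dots,t$ refer only to members of $\Pi_0,\dots,\Pi_{t-1}$. Lemma 4.1 thus gives the following for $t<n$:

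> $(*)$ If $x_0=y_0$, and $\rho(v)\ge t$ for every $v$ to which exactly one of $x$ and $y$ points, then $x$ and $y$ lie in the same member of $\Pi_t$.

**Lemma 4.2.** If $i<j$, $v\in P_i$, $u\in P_j$ and $\rho(u)<\infty$, then $\rho(v)<\rho(u)$.

**Proof:**
As all the sets $P_l$ are non-empty, it suffices to consider $i=j-1$. Fill the gap of $u$ so that the resulting object $y$ points to $v$. Then $y\in\Gamma$. If $\rho(v)\ge\rho(u)$, then by $(*)$ the clean member of $\Pi_{\rho(u)}$ containing $u$ also contains $y$, a contradiction. □

**Lemma 4.3.** A clean block contains at most one element of $P$.

**Proof:**
Let $M\in\Pi_t$ be clean. Suppose first that it contains $v\in P_i$ and $u\in P_j$ with $i<j$. By Lemma 4.2, $\rho(v)<\rho(u)\le t$. In $\Pi_{\rho(v)}$, the block of $v$ is clean and the block of $u$ is not. They are therefore also separated in $\Pi_t$, a contradiction. So $M$ meets at most one of the sets $P_j$.

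We show by induction on $j$ that $u,u'\in M\cap P_j$ implies $u=u'$. By Lemma 4.1, $u_0$ and $u'_0$ agree in one bit. Either both objects have a gap at $0$ or neither has, so $u_0=u'_0$. It remains to prove $u_i=u'_i$ for $i\in V_j$. Consider
$$e=(u_0,\dots,u_{i-1},0,1,\dots,1),\qquad e'=(u_0,\dots,u_{i-1},u_i,1,\dots,1).$$
We have $e'\in\Gamma$. Also $e\in P_i$, because the indices in $\{1,\dots,i-1\}\setminus V_i$ are odd, and the odd coordinates of $u$ below $j$ equal $1$.

Let $s=\rho(e)$. By Lemma 4.2, $s<\rho(u)\le t$. Let $Y$ be the member of $\Pi_s$ containing $e'$. It is not clean, so $e\notin Y$.

The object $e'$ points to the same objects as $e$ and, in addition, to $v_{i-1,u_i}$. By Lemma 4.1, the selector at the fork of $e$ and $e'$ holds for $e'$ and has the form $\exists r.M'$, where $M'$ is clean and contains $v_{i-1,u_i}$. By the induction hypothesis, $M'$ contains no other element of $P$. Hence
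$$Y\subseteq\exists r.M'=\{x\mid x_i=u_i\}.$$

The index $i+1$ is odd and less than $j$, so $u$ and $e'$ agree in coordinates $0,\dots,i+1$. An object $w$ to which only one of them points thus lies in some $P_l$ with $l>i$. By Lemma 4.2, $\rho(w)>s$. Now $(*)$ gives $u\in Y$. Since $t>s$, we have $M\subseteq Y$, and therefore $u'_i=u_i$. □

**Proof of Theorem 4.1.** Suppose $\Phi=\emptyset$. For $0\le l\le p$, let $z^l=((1,1),1,\dots,1,l)$. Among these objects of $\mathcal J_d$, only $z^0$ satisfies $\neg X_d$. Give $z^0$ probability $\frac12$ and each of the others probability $\frac1{2p}$.

Let $Y$ be a block of any granulation that contains $z^l$, with $l\ge1$, but not $z^0$. By Lemma 4.1, the selector at the fork of these objects is $\exists r.M$, where $M$ is clean and contains $v_{d-1,l}$. By Lemma 4.3,
$$Y\subseteq\exists r.M=\{x\mid x_d=l\}.$$
Thus a block that omits $z^0$ contains at most one of $z^1,\dots,z^p$.

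A clause that holds for $z^0$ has a disjunct $\neg Y$ with $z^0\notin Y$. It can fail only inside $Y$, and hence for at most one of $z^1,\dots,z^p$. A conjunction of $m$ clauses therefore either fails for $z^0$ or fails for at most $m$ of the other objects. In both cases its accuracy is at most $\frac12+\frac m{2p}$.

For general $\Phi$, replace each object $x$ with copies $(x,1),\dots,(x,k+2)$ satisfying the same concept names. Let $(y,b)$ be an $r$-successor of $(x,a)$ iff $y$ is an $r$-successor of $x$ and $a\ne b$. Each copy satisfies the same $\mathcal{ALC}$ concepts as its original. Its number of successors in an $\mathcal{ALC}$ concept $M$ is either $0$ or at least $k+1$.

In this interpretation, each admitted number restriction on $M$ therefore coincides with $\exists r.M$ or its negation, and $\exists r.\mathsf{Self}$ coincides with $\neg\exists r.\top$. By induction on the steps, the blocks of any granulation have the same extensions as those of some granulation with $\mathcal{ALC}$ selectors. The bound follows by placing the distribution on the objects $(z^l,1)$.

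The assertion about BBCL2 now follows from Lemma 2.1. □

In particular, BBCL2 can return a concept equivalent to $\neg X_d$ only if $\#E^-\ge p$. The number of individuals assumed to be available in the C-learnability theorem [12, Theorem 4.1] must thus be at least doubly exponential. This holds already for an empty TBox and RBox, and no change of heuristics can lower it below this bound.

## 5. Discussion and Conclusion

The selectors of BBCL2 suffice to reach the largest auto-bisimulation of a finite interpretation, but they can make generalization very expensive. One granulation needs doubly exponentially many blocks to gain a constant advantage on a path concept, and for $\mathcal{ALC}$ targets this is the worst possible order of growth. Combining granulations helps for that concept, but by Theorem 4.1 it does not help in general.

The cause is that a role restriction may be applied only to a block, and a block carries the outcomes of all divisions above it. Suppose that $\exists r.D$ is also admitted for every previously used *selector* $D$. One can then divide $\top$ by $W_0$, the positive child by $W_1$, and so on up to $W_{d-1}$, and finally divide every block by $W_d$. This represents $W_d$ exactly with $2d+2$ blocks. Tran, Nguyen and Hoang [13] proposed extended selectors of this kind and found them useful in experiments. Our lower bounds do not apply to such selectors. They show instead that extending the selectors can save two exponentials that no heuristics for the original selectors can save.

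The two theorems have complementary limitations. Theorem 3.1 uses trees of size $2^{O(d\log d)}$, but needs $d$ role names, and inequality (1) is informative only when $d>5\log\log n+13$. Theorem 4.1 uses one role name, but its interpretation has doubly exponential size and inverse roles are excluded. We leave open whether Corollary 3.1 has a counterpart over a fixed signature with examples of singly exponential size, and what the optimal constant in Theorem 3.1 is.
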